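# Sampling-Invariant Time Warp Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Time Warp Edit Distance separates two series that sample the same piecewise linear signal at different times. This report determines what remains of the distance when resampling is free. The largest sampling-invariant pseudo-metric below it is a true metric. Up to absolute factors, it is given by a joint segmentation of the two signals and can be computed in polynomial time. Its completion is the space of rectifiable signals, with convergence in length. Between two smooth scalar signals that differ by $\varepsilon$, it obeys an asymptotic law of order $\sqrt\varepsilon$ with a universal constant.

# I. Introduction

Marteau's Time Warp Edit Distance (TWED) $\delta_{\lambda,\gamma}$ [1][2] edits linear segments and accepts arbitrary time stamps. Yet it is not a distance between signals. A sample inserted in the middle of a segment leaves the signal unchanged and moves the series by at least $\lambda$.

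We ask how much of TWED belongs to the signals, and study the largest pseudo-metric $\bar\delta\le\delta_{\lambda,\gamma}$ that depends on them alone. It is an infimum over arbitrarily long chains of edits and resamplings. We prove the following for $\lambda\ge0$ and $\gamma>0$:

1. <u>Proposition 1</u>: $\bar\delta$ is a metric, equivalent within absolute factors to a joint segmentation cost.
2. <u>Proposition 2</u>: $\bar\delta$ can be approximated within an absolute factor in polynomial time.
3. <u>Proposition 3</u>: the completion for $\bar\delta$ is the space of rectifiable signals.
4. <u>Proposition 4</u>: for $\lambda>0$, $\bar\delta$ obeys a square-root law between close smooth scalar signals.

The closest earlier construction is Jain's quotient of dynamic time warping (DTW) by repetitions of samples [3]. Edit distance with projections [4] and continuous DTW [5] also address the dependence on sampling. None of these comes with a triangle inequality. The Fréchet distance [6], the morphing widths of [7] and the square root velocity distance [8] are invariant, but are not derived from an edit distance. The recent extension of TWED in [9] concerns the space of values. To our knowledge, $\bar\delta$ has not been studied.

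We borrow quotient pseudo-metrics [10], convergence in length [11] and the blow-up method of the calculus of variations [12]. The density $\sqrt{|f''|}$ in Proposition 4 is familiar from best polygonal approximation [13].

# II. Definitions

Let $E=\mathbb R\times\mathbb R^k$ carry the norm $\|(t,x)\|=\gamma|t|+|x|$, where $|x|$ is an *Lp* norm. A *series* is a sequence $A=(a_0,\dots,a_p)$ in $E$ with $p\ge1$, $a_0=0$ and strictly increasing time stamps. The TWED $\delta(A,B)$ between $A$ and $B=(b_0,\dots,b_q)$ is $\delta_{p,q}$, where $\delta_{0,0}=0$ and

$$\delta_{i,j}=\min\begin{cases}\delta_{i-1,j}+\|a_i-a_{i-1}\|+\lambda&\text{(delete } a_i)\\ \delta_{i-1,j-1}+\|a_i-b_j\|+\|a_{i-1}-b_{j-1}\|&\text{(match)}\\ \delta_{i,j-1}+\|b_j-b_{j-1}\|+\lambda&\text{(delete } b_j).\end{cases}$$

Branches with a negative index are omitted. Deletions along the border $ij=0$ are charged without $\lambda$ in [1] and are forbidden in [2]. Propositions 1–3 hold for all three conventions. Proposition 4 uses that every deletion costs at least $\lambda>0$; otherwise its law holds up to a factor 2, by P1 below.

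Let $[A]$ be the polygonal line through the samples of $A$, and let $\mathcal P$ be the set of these polygons. A *chain* from $f$ to $g$ is a list of pairs $(A_i,B_i)$, $1\le i\le m$, with $[A_1]=f$, $[B_i]=[A_{i+1}]$ and $[B_m]=g$. We define

$$\bar\delta(f,g)=\inf_{\text{chains}}\ \sum_i\delta(A_i,B_i).$$

This is the largest pseudo-metric on $\mathcal P$ that satisfies $\bar\delta([A],[B])\le\delta(A,B)$.

A *move* is a pair $(A,B)$ of equal length. Its cost is that of the alignment without deletions:

$$\sum_{i=1}^p\big(\|a_i-b_i\|+\|a_{i-1}-b_{i-1}\|\big).$$

Dragging one interior sample thus costs twice the distance it travels. Let $\mu(f,g)$ be the infimum of the costs of chains of moves from $f$ to $g$. We may allow repeated samples in a move, provided neither polygon is a point. Indeed, spreading the copies slightly along the polygons changes the cost arbitrarily little.

For an arc $\alpha$ with unit tangent $\tau$, and a unit vector $u$, put

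$$W_u(\alpha)=\int_\alpha\|\tau-u\|\,ds .$$

For any absolutely continuous parametrization $F$ of $\alpha$, this equals $\int\omega_u(F')$, where $\omega_u(v)=\big\|v-\|v\|u\big\|$. The function $\omega_u$ is 2-Lipschitz.

A *segmentation* of $(f,g)$ cuts the polygons into consecutive arcs $f_1,\dots,f_r$ and $g_1,\dots,g_r$, which may be points, and chooses unit vectors $u_1,\dots,u_r$. If $x_j$ and $y_j$ are the final points of $f_j$ and $g_j$, its cost is

$$\sum_{j=1}^r\Big(W_{u_j}(f_j)+W_{u_j}(g_j)+\|x_j-y_j\|\Big).$$

Let $\Phi(f,g)$ be the infimum of this cost. In words, one piecewise constant direction is fitted to both signals, and each change of direction costs the current gap between them.

# III. Proposition 1: $\bar\delta$ is a metric, equivalent to the segmentation cost

*Proposition 1:* $\bar\delta$ is a metric on $\mathcal P$, and

$$\tfrac16\,\Phi\le\bar\delta\le\mu\le7\,\Phi .$$

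*Proof:*

## P1: removing the deletions

*We have $\mu/2\le\bar\delta\le\mu$. Moreover $\bar\delta=\mu$ whenever $\mu<\lambda$.*

A move is an alignment, so $\bar\delta\le\mu$.

Conversely, take an optimal alignment of $A$ and $B$. Remove the deleted samples of $A$ from right to left, dragging $a_i$ onto $a_{i-1}$ at cost at most $2\|a_i-a_{i-1}\|$. Do the same in $B$. One move joins the remaining series, at cost at most $2\sum\|a_i-b_j\|$, the sum being over the matches. If there is no match, keep $a_1$ and $b_1$ and use $\|a_1-b_1\|\le\|a_1\|+\|b_1\|$. Hence $\mu([A],[B])\le2\delta(A,B)$, and so $\mu\le2\bar\delta$.

Finally, a chain of total TWED cost below $\lambda$ contains no deletion. □

## P2: reading a segmentation from a chain

Consider a chain of moves $(A_i,B_i)$, $1\le i\le m$, from $f$ to $g$, without repeated samples and of total cost $M$. Let $F_0:[0,T]\to E$ parametrize $f$ by time.

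Suppose $F_{i-1}$ parametrizes $[A_i]$. Let $K_i$ be the set of parameters of the samples of $A_i$, which we call *knots*. Let $F_i(s)$ divide a segment of $B_i$ in the same ratio as $F_{i-1}(s)$ divides the corresponding segment of $A_i$. Then $F_i$ parametrizes $[B_i]$. Put

$$\Delta_i=F_i-F_{i-1},\qquad D(s)=\sum_i\|\Delta_i(s)\|,\qquad V(I)=\sum_i\int_I\|\Delta_i'\| .$$

*There are $0=s_0<\dots<s_r=T$ and unit vectors $u_j$ such that, with $I_j=[s_{j-1},s_j]$,*

$$V([0,T])\le M,\qquad \sum_jD(s_j)\le M,\qquad\sum_j\max_{I_j}D\le2M,\tag{1}$$

$$W_{u_j}(F_0|I)+W_{u_j}(F_m|I)\le2V(I)\quad\text{for every interval } I\subset I_j .\tag{2}$$

Between consecutive knots $c<c'$ of $K_i$, the vector $\Delta_i$ runs monotonically along a segment. Both its variation and its maximal norm there are at most $\|\Delta_i(c)\|+\|\Delta_i(c')\|$. These bounds sum to $M$, which gives the first inequality of (1).

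Build the partition from the right, starting at $T$. The predecessor of $s>0$ is

$$s^-=\min_i\ \max\big(K_i\cap[0,s)\big).$$

The process ends at $0$ because there are finitely many knots. By construction, $[s^-,s)$ meets every $K_i$, while $(s^-,s)$ misses at least one $K_i$.

The first property shows that, for each $i$, the points $s_1,\dots,s_r$ lie in distinct intervals $(c,c']$ between consecutive knots of $K_i$. This gives the second inequality of (1). The third follows from $\max_{I_j}D\le D(s_j)+V(I_j)$.

The second property shows that some $F_i|I_j$ is a straight segment. Let $u_j$ be its direction, so that $W_{u_j}(F_i|I)=0$. Since $\omega_{u_j}$ is 2-Lipschitz, telescoping from $i$ down to $0$ and from $i$ up to $m$ gives (2). □

## P3: straightening an arc

*For every unit vector $u$, a polygonal arc $\alpha$ can be turned into its chord, with its ends fixed, by moves of total cost at most $7W_u(\alpha)$.*

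Let $F:[0,L]\to E$ parametrize $\alpha$ by arc length. Let $\rho(a,b)$ be the integral of $\|F'-u\|$ over the interval with ends $a$ and $b$, and put $W=\rho(0,L)$.

Let $a<b<c$ be the parameters of three consecutive samples. We remove $F(b)$ by dragging it to $\frac{c-b}{c-a}F(a)+\frac{b-a}{c-a}F(c)$, which preserves the order of the time stamps. The terms in $u$ cancel, so the distance travelled is at most

$$\frac{c-b}{c-a}\,\rho(a,b)+\frac{b-a}{c-a}\,\rho(b,c)\ \le\ \int_b^c\frac{\rho(a,s)}{s-a}\,ds+\rho(b,c).$$

Now insert a sample at some $a\in(0,L)$. Remove the interior samples on its right, nearest first, and then symmetrically those on its left. Finally remove $F(a)$, which travels at most $W$. The total distance is at most

$$2W+\int_0^L\frac{\rho(a,s)}{|s-a|}\,ds .$$

For $0<z<L$ we have

$$\int_0^z\!\!\int_z^L\frac{ds\,da}{s-a}=L\ln L-z\ln z-(L-z)\ln(L-z)\le L\ln2 .$$

By Fubini's theorem, the mean over $a$ of the bound on the total distance is at most $(2+2\ln2)W$. For some $a$ the cost is therefore at most $(4+4\ln2)W\le7W$. □

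We can now conclude. Given a segmentation, straighten all its arcs by P3, then move $(0,x_1,\dots,x_r)$ to $(0,y_1,\dots,y_r)$. This gives $\mu\le7\Phi$.

Given a chain of moves, cut $F_0$ and $F_m$ at the points $s_j$. By (1), (2) and P1, we get $\Phi\le3\mu\le6\bar\delta$.

Since $F_0(0)=F_m(0)$, (1) also gives $\max\|F_0-F_m\|\le M$. The Fréchet distance therefore satisfies $d_F\le2\bar\delta$, so $\bar\delta$ separates distinct polygons. □

# IV. Proposition 2: $\bar\delta$ can be approximated in polynomial time

We count arithmetic operations, comparisons, and evaluations of the norm or of a norming functional.

*Proposition 2:* From series $A$ and $B$ with $n$ samples in all, one can compute in $O(n^4\log n)$ operations a number $\Phi^*$ such that

$$\tfrac1{40}\,\Phi^*\le\bar\delta([A],[B])\le7\,\Phi^* .$$

*Proof:* Let $e$ be a segment with origin $b$ and unit direction $v$. Choose a linear functional $\varphi$ of norm one with $\varphi(v)=1$, and put

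$$\pi_e(x)=b+\min\big(\|e\|,\max(0,\varphi(x-b))\big)\,v .$$

This is a 1-Lipschitz retraction onto $e$.

Let $Z$ consist of all pairs $(a_i,b_j)$, $(a_i,\pi_e(a_{i'}))$ and $(\pi_{e'}(b_{j'}),b_j)$, where $e$ is a segment of $B$ and $e'$ is a segment of $A$. Then $|Z|=O(n^3)$. Let $\Phi^*$ be the least cost of a segmentation whose cuts $(x_j,y_j)$ lie in $Z$ and whose $u_j$ are directions of segments of $A$ or $B$. Clearly $\Phi\le\Phi^*$. For the stated bounds it remains to show that $\Phi^*\le20\mu$.

*Choosing the cuts.* Apply P2 to a chain of cost $M$. Let $S$ be the set of parameters $s$ at which $F_0(s)$ is a sample of $A$ or $F_m(s)$ is a sample of $B$. Cut at the first and last elements of each nonempty set $S\cap(s_{j-1},s_j]$. By (1), the gaps at the cuts sum to at most $4M$.

*Choosing the directions.* Each resulting piece $I$ either lies in one $I_j$ or has no point of $S$ in its interior.

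- In the first case, replace $u_j$ by the nearest direction that occurs on the two arcs. This at most doubles $\|\tau-u_j\|$, so by (2) the two $W$ terms total at most $4V(I)$.
- In the second case both arcs are straight. With the direction of the first arc, the $W$ terms total at most $2V(I)$.

All the $W$ terms thus sum to at most $4M$.

*Moving the cuts into $Z$.* Consider the cuts $(x,y)$ with $y$ interior to a given segment $e$ of $B$. Each such $x$ is a sample of $A$, and $\|\pi_e(x)-y\|\le\|x-y\|$. Replace these points $y$, in order, by the points $\pi_e(x)$ sorted along $e$. On a line the sorted matching is optimal, so the total displacement is at most $\sum\|x-y\|$.

Do this for every segment of both series. The cuts stay ordered, each is altered at most once, and the total displacement is at most $4M$. The gaps grow by at most $4M$. Since $0\le\|\tau-u\|\le2$, the $W$ terms grow by at most $8M$. The final cost is at most $20M$.

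*Computation.* For $z=(x,y)\in Z$, let $\Psi_u(z)$ be the sum of $W_u$ over the two initial arcs that end at $x$ and $y$. Prefix sums give it in constant time. The least cost of a segmentation ending at $z$ satisfies $c(0,0)=0$ and

$$c(z)=\|x-y\|+\min_u\Big[\Psi_u(z)+\min_{z'<z}\big(c(z')-\Psi_u(z')\big)\Big],$$

where $<$ is the product order along the two polygons. Process $Z$ in lexicographic order, keeping one prefix-minimum tree for each of the $O(n)$ directions $u$. Each $z$ takes $O(n\log n)$ operations. □

# V. Proposition 3: the completion is the space of rectifiable signals

Let $\mathcal R$ be the set of rectifiable curves in $E$ that start at $0$ and have nondecreasing time. It contains the graphs of all continuous signals of bounded variation that vanish at $0$, and also curves with vertical parts, which represent jumps. As usual, two curves are identified when their Fréchet distance is zero, that is, when they have the same constant-speed parametrization.

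With $L$ the Euclidean length, *convergence in length* is convergence for the metric

$$\sigma(f,g)=d_F(f,g)+|L(f)-L(g)| .$$

*Proposition 3:* $\bar\delta$ extends to a complete metric on $\mathcal R$ in which $\mathcal P$ is dense. Convergence for this metric is convergence in length.

*Proof:*

## P4: $\sigma\le C\bar\delta$ on $\mathcal P$, with $C$ depending only on the norm

This follows from P1 and from $\int\|F_0'-F_m'\|\le M$, which is contained in (1). □

## P5: every $\bar\delta$-Cauchy sequence in $\mathcal P$ has a $\sigma$-limit in $\mathcal R$

Take a subsequence with $\mu(f_n,f_{n+1})<2^{-n}$, and parametrize the corresponding chains one after the other, as in P2. By (1), the parametrizations of the $f_n$ form a Cauchy sequence in the Sobolev space $W^{1,1}$. Its limit parametrizes a curve of $\mathcal R$, to which the subsequence converges in length. By P4, so does the whole sequence. □

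## P6: $\mathcal P$ is $\sigma$-dense in $\mathcal R$

Inscribed polygons converge in length. Adding a small multiple of the parameter to their time coordinate makes it strictly increasing. □

## P7: if $f_n,g_n\in\mathcal P$ have the same $\sigma$-limit $f$, then $\bar\delta(f_n,g_n)\to0$

Let $F_n$, $G_n$ and $F$ be the parametrizations on $[0,1]$ with constant Euclidean speed. Any uniform limit of a subsequence of $(F_n)$ represents $f$ and is $L(f)$-Lipschitz, so it equals $F$. By the Arzelà–Ascoli theorem, $F_n\to F$ uniformly. Then $F_n'\to F'$ weakly in $L^2$. The norms converge too, so the convergence is strong. The same holds for $G_n$.

Approximate $F'$ within $\eta$ in $L^1$ by a nowhere vanishing step function $v$. Cut $F_n$ and $G_n$ at the jumps of $v$, and use the directions $v/\|v\|$. The finitely many gaps tend to $0$, and the $W$ terms have upper limit at most $4\eta$. Hence $\Phi(f_n,g_n)\to0$. □

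By P4 and P5, taking $\sigma$-limits defines a Lipschitz map from the completion of $(\mathcal P,\bar\delta)$ to $(\mathcal R,\sigma)$. It is injective by P7. Applied to pairs of subsequences, P7 shows that $\sigma$-convergent sequences of polygons are $\bar\delta$-Cauchy, so the map is surjective by P6.

For the continuity of the inverse, let $\sigma(f^n,f)\to0$ and choose $f_n\in\mathcal P$ with $\bar\delta(f_n,f^n)<1/n$. Then $\sigma(f_n,f)\to0$, so $(f_n)$ is a Cauchy sequence that represents $f$. Thus $\bar\delta(f^n,f)\to0$. □

In particular, let two continuous signals of bounded variation be sampled on any grids whose mesh tends to $0$. Then $\bar\delta$ converges to a finite limit that does not depend on the grids, and this limit vanishes only for equal signals. By contrast, TWED is at least $\lambda n$ between $n$ samples and $2n$ samples of one signal.

The metric $\mu$ also extends to $\mathcal R$, and P1 remains true there by density.

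# VI. Proposition 4: $\bar\delta$ obeys a square-root law

Here $k=1$, and a function is identified with its graph.

*Proposition 4:* There is a universal constant $\kappa$, with $2\sqrt2/\pi\le\kappa\le\sqrt{10/3}$, such that for all $\lambda,\gamma>0$ and all $f,h\in C^2[0,T]$ vanishing at $0$,

$$\lim_{\varepsilon\downarrow0}\frac{\bar\delta(f,f+\varepsilon h)}{\sqrt\varepsilon}=\kappa\int_0^Tw\,\sqrt{|f''h|}\;dt,\qquad w=\min\Big(1,\frac{\gamma}{|f'|}\Big).$$

The order of magnitude comes from a balance. Coarsening $f$ to a spacing $\ell$ costs about $\ell|f''|$ per unit time, and moving the remaining samples costs about $\varepsilon|h|/\ell$.

*Proof:* We first define $\kappa$. Let $Q(\xi)=\xi^2/2$. A *vertical chain* on an interval $I$ is a sequence $v_0,\dots,v_m$ of continuous piecewise linear functions that equal $Q$ at both ends of $I$. Step $i$ comes with finitely many knots between which $v_{i-1}$ and $v_i$ are both affine, and it costs $2\sum_{\text{knots}}|v_i-v_{i-1}|$. The chain is *$\eta$-admissible* if

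$$\|v_0-Q\|_{1,1}+\|v_m-Q-1\|_{1,1}\le\eta|I|,\qquad\text{where }\ \|v\|_{1,1}=\int_I\big(|v|+|v'|\big).$$

Let $\kappa(\eta)$ be the infimum of $\text{cost}/|I|$ over all $I$ and all $\eta$-admissible chains. It increases as $\eta$ decreases, and we put $\kappa=\lim_{\eta\downarrow0}\kappa(\eta)$. After a translation and the subtraction of an affine function, we may always take $I=[0,R]$.

We prove the law for $\mu$. Then $\mu<\lambda$ for small $\varepsilon$, and P1 gives the law for $\bar\delta$.

## P8: passing to convex hulls

*Consider a move in the plane $(\xi,y)$, with increasing abscissas, whose first and last samples are fixed on $Q$. Let $X$ and $Y$ be twice the total horizontal and vertical displacements of its samples. Suppose the lower convex hulls of all the series $(1-\theta)A+\theta B$, $0\le\theta\le1$, have slopes in $[-S,S]$. Then a vertical chain of cost at most $Y+2(S+1)X$ joins the lower hulls of $A$ and $B$.*

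The set of hull vertices is determined by the signs of finitely many polynomials in $\theta$. So $[0,1]$ splits into finitely many closed intervals, on each of which the hull is the polygon through a fixed subset of the samples.

On each interval, displace these vertices one at a time. Use steps so small that the abscissas stay ordered and the slopes stay within $S+1$. Split each step into a vertical part and a horizontal part. The vertical part costs $2|\Delta y|$. The horizontal part, from $\xi$ to $\xi'$, is a vertical step with knots at both $\xi$ and $\xi'$. The function changes by at most $(S+1)|\xi-\xi'|$ at each of these two knots, and it does not change at the others. Summing gives the bound. □

## P9: $2\sqrt2/\pi\le\kappa\le\sqrt{10/3}$

*Upper bound.* By P8, a point at vertical distance $d$ below a convex polygon can be added to its hull at cost $2d$: insert a sample and lower it.

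Let $R$ be a large multiple of $6a$. Draw the tangents to $Q$ at points alternately $4a$ and $2a$ apart, from $0$ to $R$. They form a convex polygon $v^*\le Q$. Its interior vertices are $3a$ apart and lie alternately at depths $2a^2$ and $a^2/2$ below $Q$. We reach $v^*$ from both sides, up to interpolation errors that can be made arbitrarily small.

- Start from a fine interpolant of $Q$ and add all the vertices of $v^*$. The distances total $5a^2/2$ per period.
- Start from the lower hull of the two fixed ends and a fine interpolant of $Q+1$. This hull is within $O(1)$ of $Q+1$ in $W^{1,1}$. Add the deep vertices, each at distance at most $1+2a^2$. Then add the shallow ones. Each lies $3a^2$ below the chord joining its two deep neighbours, except the last, which costs $O(1)$.

Follow the first chain by the reverse of the second. This gives

$$\kappa\le\frac{2\,(1+15a^2/2)}{6a},$$

and the choice $a^2=2/15$ yields $\sqrt{10/3}$.

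*Lower bound.* Put $\chi(z)=\min\big(1,\sqrt{(1-z)_+}\big)$ and

$$\Theta(v)=\int_0^R\max_{\xi\in[0,R]}\chi\Big(v(\xi)-Q(\xi)+\tfrac12(\xi-s)^2\Big)\,ds .$$

The function $\chi$ is nonincreasing, and its argument is affine in $\xi$ between knots. So the maximum is attained at a knot. Moreover,

$$\int_{\mathbb R}\sqrt{(c-s^2/2)_+}\;ds=\frac{\pi}{\sqrt2}\,c_+ ,$$

with an integrand that increases with $c$. Changing $v$ by $d$ at one knot therefore changes $\Theta$ by at most $\pi|d|/\sqrt2$. Hence a vertical chain costs at least $\frac{2\sqrt2}{\pi}\big(\Theta(v_0)-\Theta(v_m)\big)$.

Let the chain be $\eta$-admissible. Taking $\xi=s$ and using $\chi(z)\ge1-|z|$ gives $\Theta(v_0)\ge(1-\eta)R$.

Put $e=v_m-Q-1$. By the Markov and Hardy–Littlewood maximal inequalities, every $s$ outside a set of measure $O(\sqrt\eta\,R)$ satisfies $|e(\xi)|\le\sqrt\eta\,(1+|\xi-s|)$ for all $\xi$. At such $s$, the integrand of $\Theta(v_m)$ is at most $(\sqrt\eta+\eta/2)^{1/2}$. Thus $\Theta(v_m)=O(\eta^{1/4}R)$, and we let $\eta\to0$. □

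## P10: an error bound

*Let $\phi\in C^2[0,T]$ and let $\psi$ be polygonal, both vanishing at $0$. Let $b$ be a positive step function whose value on each step is at most the length of that step. Then, with $C$ absolute,*

$$\mu(\phi,\psi)\le C\int_0^T\Big(b\,|\phi''|+|\phi'-\psi'|+\frac{|\phi-\psi|}{b}\Big).$$

Cut both graphs at common times, dividing each step into intervals $I$ of length between $b/2$ and $b$. On $I$, use a tangent direction of $\phi$. The two $W$ terms total at most $\int_I(4b|\phi''|+2|\phi'-\psi'|)$. The gap is at most $\int_I(|\phi'-\psi'|+2|\phi-\psi|/b)$. Apply $\mu\le7\Phi$ to fine interpolants of $\phi$ and pass to the limit. □

## Rescaling

Put $g=f+\varepsilon h$. Fix a finite union $G$ of disjoint closed intervals in $\{t\in(0,T):f''h\ne0\}$. For $t_0\in G$, put

$$H=\varepsilon|h(t_0)|,\qquad \ell=\sqrt{H/|f''(t_0)|},\qquad\text{so that}\quad H/\ell=\sqrt{\varepsilon|f''h|(t_0)} .$$

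Let $\phi=f$ if $f''h>0$ at $t_0$, and $\phi=g$ otherwise. Define an affine map $\Lambda(t,x)=(\xi,y)$ by

$$\xi=\frac{t-t_0}{\ell},\qquad y=\operatorname{sign}f''(t_0)\cdot\frac{x-\phi(t_0)-f'(t_0)(t-t_0)}{H}.$$

As $\varepsilon\to0$, the image of $\phi$ tends to $Q$, and the image of the other signal tends to $Q+1$. The convergence is in $C^1$ on bounded intervals, uniformly in $t_0\in G$.

Let a displacement $z\in E$ have rescaled coordinates $(\Delta\xi,\Delta y)$, and write $w=w(t_0)$. Since $w\le1$ and $w|f'(t_0)|\le\gamma$,

$$\|z\|\ge wH|\Delta y|,\qquad\|z\|\ge\gamma\ell|\Delta\xi| .\tag{3}$$

Some displacement $\nu$ has $\|\nu\|=wH$ and rescaled coordinates $(O(\sqrt\varepsilon),1)$. Take it along the value axis if $|f'(t_0)|\le\gamma$, and along the time axis otherwise.

## P11: the upper limit

Fix $\eta\in(0,1)$ and an $\eta$-admissible chain on $[0,R]$ of cost at most $(\kappa+\eta)R$. Fill each interval of $G$ from the left with consecutive cells $[t_0,t_0+R\ell]$. This leaves a remainder of length $O(\sqrt\varepsilon)$.

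For each cell, let $\Pi$ be the linear map that sends $(0,1)$ to the rescaled $\nu$, and $(R,Q(R))$ to the point of abscissa $R$ on the rescaled $\phi$. It tends to the identity, uniformly over the cells. For small $\varepsilon$, the map $\Lambda^{-1}\Pi$ therefore carries our fixed chain to a chain of moves between graphs over the cell, with both ends fixed on $\phi$. This chain costs at most $wH(\kappa+\eta)R$.

Its two extreme polygons approximate $f$ and $g$. Call them $f^\sharp$ and $g^\sharp$ respectively. Over the union of the cells,

$$\int|f^\sharp-f|\le C\eta\varepsilon,\qquad\int|(f^\sharp-f)'|\le C\eta\sqrt\varepsilon,$$

and likewise for $g$, where $C$ depends only on $f$, $h$ and $T$.

The complement of the cells has a bounded number of components, and the values prescribed at their ends are within $O(\varepsilon)$ of $f$. On this complement, let $f^\sharp=g^\sharp$ be a polygon that takes those values, vanishes at $0$, and is within $o(\varepsilon)$ of $f$ in $L^1$ and within $O(\varepsilon)$ in $W^{1,1}$. Treating the cells one by one gives a Riemann sum:

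$$\mu(f^\sharp,g^\sharp)\le(\kappa+\eta)\sqrt\varepsilon\int_Gw\sqrt{|f''h|}+o(\sqrt\varepsilon).$$

Apply P10 with $b=\sqrt{\eta\varepsilon}$ on $G$ and $b=\beta\sqrt\varepsilon$ elsewhere. Here $\beta$ is a fixed step function within a factor 2 of $\sqrt{(|h|+\eta)/(|f''|+\eta)}$. We obtain

$$\limsup_{\varepsilon\to0}\frac{\mu(f,f^\sharp)+\mu(g,g^\sharp)}{\sqrt\varepsilon}\le C\sqrt\eta+C\int_{[0,T]\setminus G}\sqrt{(|f''|+\eta)(|h|+\eta)} .$$

Let $\eta\to0$, and then let $G$ exhaust $\{f''h\ne0\}$. This bounds the upper limit by $\kappa\int w\sqrt{|f''h|}$. □

## P12: the lower limit

In this step $C$ and $c>0$ depend only on $f$, $h$, $T$, $\gamma$ and $G$. Fix $\eta>0$, $N\ge1$ and a large $R$.

Replace $f$ and $g$ by interpolants that are within $\varepsilon^2$ of them, both for $\mu$ and in $W^{1,\infty}$. Join these by a chain of cost $M\le\mu(f,g)+3\varepsilon^2$. By P11, $M\le C\sqrt\varepsilon$. Apply P2, and call $s\in G$ *good* if $D(s)\le N^2\varepsilon$.

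*Most points are good.* Let $J$ range over the intersections of the $I_j$ with the intervals of $G$. On $J$, the unit tangents of $f$ at $t$ and $t+|J|/2$ differ by at least $c|J|$. Hence, for every unit vector $u$,

$$W_u(F_0|J)\ge c|J|^2-C\varepsilon^2|J| .$$

By (2), $\sum|J|^2\le C\sqrt\varepsilon$. So the intervals $J$ longer than $N\sqrt\varepsilon$ have total length at most $C/N$.

By (1), at most $C/(N^2\sqrt\varepsilon)$ of the other intervals $J$ contain a bad point. These also have total length at most $C/N$. Thus the bad points have measure at most $C/N$.

*Cells with good ends.* Scan each interval of $G$ from the left, and go to the next good point $t_0$. If $[t_0+R\ell,t_0+2R\ell]$ contains a good point $t_1$, declare $[t_0,t_1]$ a cell and resume at $t_1$. Otherwise resume at $t_0+2R\ell$. Stop when the window would leave the interval. At least half of each skipped stretch is bad, so the cells cover $G$ up to measure $C/N+o(1)$.

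*The cost of one cell.* Put $R'=(t_1-t_0)/\ell\in[R,2R]$ and

$$M_{\rm cell}=2\sum_i\ \sum_{s\in K_i\cap(t_0,t_1)}\|\Delta_i(s)\| .$$

These quantities sum to at most $M$ over all cells. We claim that, for small $\varepsilon$, every cell satisfies

$$M_{\rm cell}\ge wH\big(\kappa(\eta)R'-1\big)-4N^2\varepsilon .\tag{4}$$

Since $\kappa<2$, we may assume that $M_{\rm cell}\le2wHR'=O(\varepsilon)$.

The arcs $\Lambda F_i([t_0,t_1])$, sampled at the knots and at both ends, form a chain of moves. Let $X$ and $Y$ be its totals in the sense of P8. Both ends are good, so (3) gives

$$Y\le\frac{M_{\rm cell}+4N^2\varepsilon}{wH}=O(1),\qquad X=O(\sqrt\varepsilon).$$

These estimates, and those below, are uniform over the cells.

Add the two fixed samples $(-1,Q(-1))$ and $(R'+1,Q(R'+1))$. All other samples stay in a bounded set, with abscissas in $[-\frac12,R'+\frac12]$. The lower hulls therefore have bounded slopes, and P8 gives a vertical chain on $[-1,R'+1]$ of cost at most $Y+o(1)$.

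Up to uniform errors $o(1)$, its extreme functions are the hulls of the two fixed samples with $Q|[0,R']$ and with $(Q+1)|[0,R']$, in one order or the other. For convex functions with bounded slopes, such errors are also $o(1)$ in $W^{1,1}$. These two hulls differ from $Q$ and $Q+1$ only within distance $\sqrt2$ of the ends, and by at most an absolute constant in $W^{1,1}$.

If $R$ is large in terms of $\eta$, the chain or its reverse is thus $\eta$-admissible. Hence $Y\ge\kappa(\eta)R'-o(1)$, which proves (4).

*Summation.* There are at most $C/(R\sqrt\varepsilon)$ cells, and $HR'=(t_1-t_0)\sqrt{\varepsilon|f''h|(t_0)}$. Summing (4) gives

$$\liminf_{\varepsilon\to0}\frac{\mu(f,g)}{\sqrt\varepsilon}\ge\kappa(\eta)\int_Gw\sqrt{|f''h|}-\frac CN-\frac{CN^2}{R}.$$

Let $R\to\infty$, then $N\to\infty$, then $\eta\to0$, and finally let $G$ exhaust $\{f''h\neq0\}$. Together with P9 and P11, this proves the proposition. □

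# VII. Conclusion

We have described the part of TWED that does not depend on sampling. The resulting distance $\bar\delta$:

- is a metric, on which the gap penalty has an effect of at most a factor 2;
- is attained, up to an absolute factor, by simplifying both signals and then making a single move;
- can be approximated within an absolute factor in $O(n^4\log n)$ operations;
- extends to a complete metric for convergence in length on rectifiable signals;
- is of order $\sqrt\varepsilon$ between $f$ and $f+\varepsilon h$ when $f''h\not\equiv0$, whereas the Fréchet and $W^{1,1}$ distances are $O(\varepsilon)$.

Propositions 1–3 use TWED only through the inequalities $\mu/2\le\bar\delta\le\mu$. They therefore also hold for DTW with summed distances between time-stamped samples, because a warping path is a move with repeated samples.

We have not determined the exact value of $\kappa$, which lies between $0.90$ and $1.83$. We also do not know whether $\bar\delta$ can be approximated within a factor arbitrarily close to 1 in polynomial time.
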